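# Validation of $k$-Nearest Neighbor Classifiers Using Random Withholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bax, Weng, and Tian proved that $k$-nearest neighbor classifiers based on $n$ i.i.d. examples have exponential PAC error bounds with expected range $O(n^{-\frac{r}{2r+1}})$, for fixed $k$ and each integer $r>0$. We give a short proof of a stronger result. For any distribution on any input space, and any odd $k<n$ chosen in advance, the leave-one-out error rate is within $k/n+\sqrt{76k\ln(2/\delta)/n}$ of the out-of-sample error rate with probability at least $1-\delta$. The proof expands one product and applies Jensen's inequality. An independent appendix gives a short proof of the original bound for the original inclusion and exclusion estimate.

**Index Terms**

Error bounds, Leave-one-out, Machine learning, Nearest neighbor, Statistical learning

## I. INTRODUCTION

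A classifier is easy to validate with examples that played no part in building it. Validation is harder for a $k$-nearest neighbor ($k$-nn) classifier that uses all $n$ available examples, labeling each input by a majority vote of the $k$ closest. We seek a probably approximately correct (PAC) bound: an estimate and a range, both computed from those examples, such that the out-of-sample error rate is within the range of the estimate except with probability $\delta$. We want the bound to be exponential, with a range that grows only like $\sqrt{\ln(1/\delta)}$, and to be free of the dimension of the input space.

Devroye and Wagner [1] obtain such a bound by withholding $m$ examples. For fixed $k$, sampling error costs $O(m^{-1/2})$ and altering the classifier costs $O(m/n)$, for a range of $O(n^{-1/3})$. Bax [2] reaches $O(n^{-2/5})$ with two withheld sets. Bax, Weng, and Tian [3] combine $r$ withheld sets by inclusion and exclusion, which lowers the second cost to $O((m/n)^r)$. Their main result is that, for fixed $k$ and $\delta$, there are PAC bounds with expected range

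$$O\left(n^{-\frac{r}{2r+1}}\right)\ \text{for each fixed } r,\qquad O\left(n^{-\frac12+\sqrt{\frac{2}{\ln n}}}\right)\ \text{for slowly growing } r. \tag{1}$$

(The exponents appear inconsistently in our copy of [3]. These are the rates given by its balance of the two costs.) The closest earlier result to ours is the speculate-correct bound of the same authors [4], with range $O(\sqrt{(k+\ln n)/n})$. Its proof uses an alternating identity established by induction, an average over permutations of the sample, hypergeometric tail bounds, and a theorem on averages of error bounds.

We show that the ordinary leave-one-out estimate needs none of these corrections: it has an exponential bound with range $O(\sqrt{k/n})$. Withheld sets occur only inside the proof. In effect, withholding about $m$ examples still costs $O(km/n)$, but the sampling cost falls from $\sqrt{\ln(1/\delta)/m}$ to $\ln(1/\delta)/m$, because we average over all withheld sets before taking a tail bound.

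Leave-one-out estimates have a long history. Rogers and Wagner [5] bound their mean squared error for local rules, which gives a range proportional to $1/\sqrt{n\delta}$. The exponential leave-one-out bounds of Devroye and Wagner [1] and of Celisse and Mary-Huard [6] have constants that grow with the dimension. Feldman and Vondrák [7] prove a bound of the same form as ours for uniformly stable algorithms, and Nguyen-Cung and Nguyen [8] give a recent bound in that setting. Those results give nothing directly for $k$-nn classifiers, where one example can reverse a prediction.

The tools in our proof are known. Reading an exponential moment as an average over random subsets is the idea behind the proof of Chernoff bounds by Impagliazzo and Kabanets [9]. Products of positive mean-one factors are standard in testing by betting [10]. Our use of Jensen's inequality is the change of measure from PAC-Bayes analysis [11], which Laviolette and Marchand [12] apply to subsets of the sample. The contribution here is to use these tools to compare leave-one-out errors with holdout errors.

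Section II fixes notation. Section III states and proves the bound, and Section IV discusses its scope. The appendix treats the particular estimate used in [3].

## II. DEFINITIONS, NOTATION, AND WITHHELD EXAMPLES

Let $F$ consist of examples $(x_1,y_1),\ldots,(x_n,y_n)$, drawn independently from a distribution $D$, with labels in $\{0,1\}$. Let $N=\{1,\ldots,n\}$, and fix an odd $k<n$. The input space and the distance function are arbitrary, provided they are measurable and fixed in advance. Ties in distance go to the lower index. (Ties may first be broken by independent random tags, treated as part of the inputs.)

For $Q\subseteq N$, let $g_{-Q}$ be the $k$-nn classifier that withholds the examples indexed by $Q$. If fewer than $k$ examples remain, let it output $0$. Its out-of-sample error rate is

$$p_{-Q}=Pr\{g_{-Q}(x)\neq y\}.$$

Without a subscript, $Pr$ and $E$ refer to a fresh example $(x,y)\sim D$, with $F$ fixed. The subscript $F$ refers to the draw of $F$. Write $g_{-i}$ and $p_{-i}$ when $Q=\{i\}$, and $g^*$ and $p^*$ when $Q=\emptyset$. We estimate $p^*$ by the leave-one-out error rate

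$$\hat p=\frac1n\sum_{i\in N}I(g_{-i}(x_i)\neq y_i),$$

where $I$ is the indicator function. For $i\in Q$, define the deviations

$$d_i(Q)=I(g_{-Q}(x_i)\neq y_i)-p_{-Q},\qquad d_i=d_i(\{i\}).$$

They lie in $[-1,1]$. We use two facts, both immediate from the definitions.

*Independence.* For a fixed $Q$, given the examples outside $Q$, the deviations $d_i(Q)$ for $i\in Q$ are independent and have mean zero.

*Locality.* Withholding further examples does not change the label assigned to $x$ unless one of them is among the $k$ examples currently voting on $x$.

## III. RESULTS

**Theorem 1.** *In the setting of Section II, for every $\delta\in(0,1)$,*

$$Pr_F\{|p^*-\hat p|\geq\epsilon\}\leq\delta,\qquad\text{where}\quad\epsilon=\frac kn+\sqrt{\frac{76k\ln\frac2\delta}{n}}. \tag{2}$$

This range is not random, and $k/n\le\sqrt{k/n}$. So we have:

**Corollary 2.** *In the same setting, for fixed $\delta$, $k$-nn classifiers have exponential PAC error bounds with range $O(\sqrt{k/n})$. This implies the rate $O(\sqrt{(k+\ln n)/n})$ and, for fixed $k$, both rates in (1).*

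**Proof of Theorem 1.** We first show that withholding a sparse random set changes the deviations little.

**Lemma 3.** *Fix $F$. Let $Q$ contain each $i\in N$ independently, with probabilities $0<q_i\leq q$ that may depend on $F$. Then*

$$E_Q\Big\{\sum_{i\in Q}|d_i(Q)-d_i|\Big\}\leq 2knq^2. \tag{3}$$

**Proof of Lemma 3.** Condition on $i\in Q$. For any input $x$, locality gives $g_{-Q}(x)=g_{-i}(x)$ unless $Q$ contains one of the $k$ voters for $g_{-i}(x)$. None of these voters is example $i$, so this has probability at most $kq$. Taking $x=x_i$ shows that the indicators in $d_i(Q)$ and $d_i$ differ with probability at most $kq$. Averaging over $(x,y)\sim D$ shows that $|p_{-Q}-p_{-i}|$ has mean at most $kq$. So $|d_i(Q)-d_i|$ has conditional mean at most $2kq$. Multiply by $q_i\le q$ and sum over $i$. ∎

Next, we bound the exponential moments of the leave-one-out deviations.

**Lemma 4.** *For all $\lambda>0$ and either sign,*

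$$E_F\Big\{\exp\Big(\pm\lambda\sum_{i\in N}d_i\Big)\Big\}\leq e^{19kn\lambda^2}. \tag{4}$$

**Proof of Lemma 4.** We treat the plus sign. For the minus sign, negate all deviations, which preserves independence and (3). Since $d_i\le1$, the claim is trivial for $\lambda\geq\frac13$, so assume $\lambda<\frac13$.

Split $1+\lambda d_i$ into the positive parts $1-2\lambda$ and $\lambda(2+d_i)$, and expand:

$$P\equiv\prod_{i\in N}(1+\lambda d_i)=\sum_{Q\subseteq N}(1-2\lambda)^{n-|Q|}\prod_{i\in Q}\lambda(2+d_i). \tag{5}$$

Form a second sum by withholding all of $Q$ in the term for $Q$:

$$M\equiv\sum_{Q\subseteq N}(1-2\lambda)^{n-|Q|}\prod_{i\in Q}\lambda(2+d_i(Q)). \tag{6}$$

By independence,

$$E_F\{M\}=\sum_{Q\subseteq N}(1-2\lambda)^{n-|Q|}(2\lambda)^{|Q|}=1. \tag{7}$$

Now fix $F$ and compare $M$ with $P$. Divided by $P$, the terms of (5) are the probabilities for a random set $Q$ that contains each $i$ independently with probability

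$$q_i=\frac{\lambda(2+d_i)}{1+\lambda d_i}\leq3\lambda.$$

(The inequality is equivalent to $(1-3\lambda)d_i\leq1$.) For this random set,

$$\ln\frac MP=\ln E_Q\Big\{\prod_{i\in Q}\frac{2+d_i(Q)}{2+d_i}\Big\}\geq E_Q\Big\{\sum_{i\in Q}\ln\frac{2+d_i(Q)}{2+d_i}\Big\}\geq-E_Q\Big\{\sum_{i\in Q}|d_i(Q)-d_i|\Big\}. \tag{8}$$

The first inequality is Jensen's. The second holds because the logarithm has slope at most one on $[1,3]$. Lemma 3, with $q=3\lambda$, now gives $P\leq Me^{18kn\lambda^2}$.

Since $u\leq\ln(1+u)+u^2$ for $|u|\leq\frac13$,

$$\exp\Big(\lambda\sum_{i\in N}d_i\Big)\leq Pe^{n\lambda^2}\leq Me^{19kn\lambda^2}.$$

Take the expectation over $F$ and use (7). ∎

To finish, write

$$\hat p-p^*=\frac1n\sum_{i\in N}d_i+\frac1n\sum_{i\in N}(p_{-i}-p^*). \tag{9}$$

By locality, for each $x$ at most $k$ of the classifiers $g_{-i}$ disagree with $g^*$. So the second average has absolute value at most $k/n$. For the first average, Markov's inequality and Lemma 4, with $\lambda=t/(38k)$, give

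$$Pr_F\Big\{\Big|\frac1n\sum_{i\in N}d_i\Big|\geq t\Big\}\leq2e^{19kn\lambda^2-\lambda nt}=2e^{-\frac{nt^2}{76k}}.$$

Setting $t=\sqrt{76k\ln(2/\delta)/n}$ proves Theorem 1. ∎

## IV. DISCUSSION

Computing the bound requires only the $k$ nearest neighbors of each example among the others. There are no validation set sizes to choose. The proof uses only independence, locality, and boundedness, so it applies equally to any loss with values in $[0,1]$ and any rule whose prediction at $x$ is a fixed function of $x$ and its $k$ nearest labeled examples.

The order $n^{-1/2}$ cannot be improved in general. If all inputs are identical, then $g^*$ is a known constant, and estimating $p^*$ amounts to estimating the bias of a coin. We make no optimality claim for the dependence on $k$.

The constant $76$ comes from keeping the proof short. For $k=3$, $n=50{,}000$, and $\delta=0.05$, the range in (2) is about $0.13$, so the tuned, variance-sensitive bounds tested in [3] can be tighter at such sample sizes. A version of Lemma 4 that exploits small error rates would be a useful next step.

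## APPENDIX

Theorem 1 is centered on $\hat p$, while the bound in [3] is centered on another estimate, $s_V$. Here we prove Theorems 1 and 2 and Corollary 3 of [3] for $s_V$ itself. Nothing above depends on this appendix.

The functions $f_A$ below and the necessary condition for $c'_R$ come from [3]. We shorten that argument in three places. A cancellation replaces the inclusion and exclusion lemma, convexity replaces the allocation of $\delta$ among validations, and a union bound replaces the hypergeometric tail bound.

Let $r,m,w$ be positive integers with $rm\leq n-k$ and $w\leq n-rm$. Choose disjoint subsets $V_1,\ldots,V_r$ of $F$ of size $m$, and a further disjoint subset $W$ of size $w$, uniformly at random. Include this choice in $Pr_F$ and $E_F$. Let $R=\{1,\ldots,r\}$, $V_S=\bigcup_{i\in S}V_i$, and $V=V_R$. Let $e_S(x,y)$ indicate an error by the $k$-nn classifier based on $(F-V)\cup V_S$.

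Let $c_A(x)$ mean that every $V_i$ with $i\in A$ has an example ranked ahead of the $k$th nearest neighbor of $x$ in $F-V$. Define $c'_R(x)$ like $c_R(x)$, with $F-V-W$ in place of $F-V$, and let it be true if that set has fewer than $k$ examples. Writing $\hat E_U$ for an average over the examples in $U$, set

$$f_A=I(c_A)\sum_{S\subseteq A}(-1)^{|A-S|}e_S,\qquad s_V=\sum_{A\subsetneq R}\hat E_{V_{R-A}}\{f_A\}. \tag{10}$$

(In the notation of [3], $A=S\cup T$.)

**Theorem 5** (Bax, Weng, and Tian [3]). *For $\delta,\delta_W\in(0,1)$, we have $Pr_F\{|p^*-s_V|\geq\epsilon'\}\leq\delta+\delta_W$, where*

$$\epsilon'=r3^{r-1}\sqrt{\frac{\ln\frac{2r}{\delta}}{2m}}+2^r\left[\hat E_W\{I(c'_R)\}+\sqrt{\frac{\ln\frac{2}{\delta_W}}{2w}}\right]. \tag{11}$$

*For fixed $k$, $\delta$, and $\delta_W$, suitable choices of $m$ and $w$ (and of $r$, for the second rate) give $E_F\{\epsilon'\}$ the rates in (1).*

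**Proof of Theorem 5.** The factor $I(c_A)$ in (10) is redundant. If $c_A(x)$ fails, then some $V_i$ with $i\in A$ never supplies a voter for $x$, so $e_{S\cup\{i\}}=e_S$ for all $S$ and the terms cancel in pairs. With that factor removed, the coefficient of $e_S$ in $\sum_{A\subseteq R}f_A$ is $\sum_{T\subseteq R-S}(-1)^{|T|}$, which vanishes unless $S=R$. So $\sum_{A\subseteq R} f_A=e_R$, and

$$p^*-s_V=\sum_{A\subsetneq R}2^{|A|}X_A+E\{f_R\},\qquad X_A\equiv\frac{E\{f_A\}-\hat E_{V_{R-A}}\{f_A\}}{2^{|A|}}. \tag{12}$$

For $A\subsetneq R$, the function $2^{-|A|}f_A$ takes values in an interval of length one. It does not depend on the examples in $V_{R-A}$, of which there are at least $m$. Hoeffding's lemma [13] states that a mean-zero variable $Z$ confined to an interval of length one has $E\{e^{\lambda Z}\}\le e^{\lambda^2/8}$ for all real $\lambda$. Hence $E_F\{e^{\lambda X_A}\}\leq e^{\lambda^2/(8m)}$, and by convexity the same bound holds for any fixed weighted average of the $X_A$. The weights in (12) total $3^r-2^r\leq r3^{r-1}$. So Markov's inequality gives, with probability at least $1-\delta$,

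$$\Big|\sum_{A\subsetneq R}2^{|A|}X_A\Big|<(3^r-2^r)\sqrt{\frac{\ln\frac2\delta}{2m}},$$

which is at most the first term of (11).

Also, $|f_R|\leq2^rI(c_R)\leq2^rI(c'_R)$, and $c'_R$ does not depend on the examples in $W$. The same Hoeffding bound, applied to $I(c'_R)$ over $W$, shows that $|E\{f_R\}|$ is at most the second term of (11) with probability at least $1-\delta_W$. This proves the PAC bound.

For the rates, take $m=w=\lfloor n^{\frac{2r}{2r+1}}/(4kr)\rfloor$, with $n$ large enough that $m\geq1$. Then $rm+w\leq n/2\leq n-k$. Fix $F$, $W$, and an input $x$ from $W$. Condition $c'_R(x)$ requires some $r$ of the $k+r-1$ nearest neighbors of $x$ in $F-W$ to lie in $V$, which is a uniformly random size-$rm$ subset of $F-W$. There are $\binom{k+r-1}{r}\leq k^r$ choices of these neighbors, so

$$2^rE_F\{\hat E_W\{I(c'_R)\}\}\leq(2k)^r\left(\frac{rm}{n-w}\right)^r\leq\left(\frac{4krm}{n}\right)^r\leq n^{-\frac{r}{2r+1}}.$$

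Since $m^{-1/2}\leq\sqrt{8kr}\,n^{-\frac{r}{2r+1}}$, it follows that

$$E_F\{\epsilon'\}\leq C\,4^rn^{-\frac{r}{2r+1}}=C\,4^rn^{-\frac12+\frac{1}{4r+2}},$$

where $C$ depends only on $k$, $\delta$, and $\delta_W$. For fixed $r$, this is the first rate in (1). For $r=\lceil\frac12\sqrt{\ln n}\rceil$, we have $m\ge1$ for large $n$, and

$$4^rn^{\frac1{4r+2}}\leq4e^{(\ln2+\frac12)\sqrt{\ln n}}\leq4n^{\sqrt{\frac{2}{\ln n}}},$$

which gives the second rate. ∎
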